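# PPO Fine-Tuning of Diffusion Models: A Short Convergence Proof, One Batch at a Time

Claude

*Autonomous unpublished manuscript*

## Background: RL Post-Training of Diffusion Models

**Goal:** show that PPO (Schulman et al. 2017), applied to a diffusion sampler, approaches stationarity of a KL-regularized reward.

- Policy-gradient methods for diffusion fine-tuning include DDPO (Black et al. 2023) and DPOK (Fan et al. 2023).
- Jin et al. (2026), called *the source* below, state a high-probability $N^{-1/2}$ rate for samplers between DDIM and DDPM. Their argument uses a stopping time, an event for the exit step, three cumulative error estimates and two telescoping arguments. I know of no other proof.

The proof below borrows the following ideas.

- **From the source:** the KL penalty acts as a barrier, and the trajectory score is a martingale.
- **From PPO theory with finite action spaces:** a reused gradient can be compared with its value at the start of the batch (Döring et al. 2026; Dai et al. 2026). A whole inner loop can be treated as one ascent step (Pang et al. 2025; Dai et al. 2026).
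- **From local SGD theory:** one cumulative error variable can confine the iterates (Mertikopoulos et al. 2020).

## Questions We Want to Answer

- **Is there a shorter proof?** Yes. One pathwise comparison handles importance weights, clipping and batch reuse together. One application of Markov's inequality then gives both localization and the rate.
- **Is the conclusion as strong?** Yes. With the source's stepsize rule and KL threshold, the failure probability improves from $2h$ to $h$, and the explicit factor $\lambda^{-3}$ improves to $\lambda^{-3/2}$.
- **Are the printed hypotheses enough?** No. Read literally, the source's theorem is false, because a $C^2$ score need not give a $C^2$ objective. I add an exponential growth bound on the second derivative of the score. After the proof I give a counterexample without it. I also show that it can be dropped under the premises that the source's own proof uses.

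## Interpolated Sampler and Fine-Tuning Objective

Let $\theta\in\mathbb R^d$, $\lambda>0$ and $\beta=c/T$. Take independent standard Gaussian vectors $x_T,\xi_T,\dots,\xi_1\in\mathbb R^n$. The law $P_\theta$ of $\omega=(x_T,\dots,x_0)$ is given by

$$x_{t-1}=x_t-\beta\Big(\tfrac12x_t+\tfrac{1+\lambda}2s_\theta(x_t,t)\Big)+\sqrt{\lambda\beta}\,\xi_t .$$

Define

$$\kappa:=\frac{1+\lambda}{2\sqrt\lambda}\ge1,\qquad v_\theta(\omega):=-\kappa\sqrt\beta\,\big(s_\theta(x_t,t)-s_{\theta_{\rm pre}}(x_t,t)\big)_{t=1}^T\in\mathbb R^{nT}.$$

The trajectory-level KL proxy is $\frac12\|v_\theta\|^2$, and $\mathcal D(\theta):=\mathrm{KL}(P_\theta\|P_{\theta_{\rm pre}})=\frac12\mathbb E_\theta\|v_\theta\|^2$. For a reward with $|r|\le R$ and a coefficient $\mu>0$, put

$$A(\theta):=r(\omega)-\tfrac\mu2\|v_\theta\|^2,\qquad J(\theta):=\mathbb E_\theta A(\theta)=\mathbb E_\theta r-\mu\mathcal D(\theta).$$

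## Importance Ratio, Clipping and PPO

Let $\vartheta$ be the behavior parameter, and let $\omega\sim P_\vartheta$ have noise $\xi=(\xi_t)_t$. Write $y:=v_\theta-v_\vartheta$ and $M(\theta):=\langle\xi,v_\theta\rangle$. The transitions are Gaussian, so $b:=dP_\theta/dP_\vartheta$ satisfies

$$\log b=M(\theta)-M(\vartheta)-\tfrac12\|y\|^2,\qquad Z(\theta):=\nabla\log b=\nabla M(\theta)-(\nabla v_\theta)^\top y. \tag{1}$$

Fix $\delta\in(0,1)$, and call $\{|b-1|\le\delta\}$ the *window*. The clipped surrogate $\mathrm{Clip}(b,\delta)A(\theta)$ has gradient

$$g(\theta)=w\,A(\theta)Z(\theta)+w'\,\nabla A(\theta),\qquad w:=b\,\mathbf 1_{\{|b-1|\le\delta\}},\quad w':=\mathrm{Clip}(b,\delta). \tag{2}$$

PPO starts at $\theta_0=\theta_{\rm pre}$ and makes $N=KU$ updates. In round $k=0,\dots,K-1$:

- Set $\vartheta_k:=\theta_{kU}$ and draw $G$ trajectories from $P_{\vartheta_k}$.
- Repeat $U$ times: draw $B$ uniform indices from this same batch, and add $\eta$ times the mini-batch average of $g(\theta_m)$ to the current iterate $\theta_m$.

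## Technical Assumptions

Let $\mathbb B:=\{\theta:\|\theta-\theta_{\rm pre}\|\le\ell\}$.

**Assumption 1 (Local regularity and nondegeneracy).** The score is $C^2$, and for $\theta\in\mathbb B$:

1. $\|\nabla_\theta s_\theta(x,t)\|\le C_\ell(1+\|x\|)$;
2. $\mathcal D(\theta)\ge\frac14F_\ell\|\theta-\theta_{\rm pre}\|^2$;
3. $\|\nabla^2_\theta s_\theta(x,t)\|\le C_\ell\, e^{C_\ell\|x\|}$.

**Assumption 2 (Linear growth).** $\|s_{\theta_{\rm pre}}(x,t)\|\le C_0(1+\|x\|)$.

These relate to the source's hypotheses as follows.

- Item 1 is unchanged, and item 3 is the addition announced above.
- Item 2 is the KL-to-Euclidean control that the source takes from its Fisher condition $F(\theta)\succeq F_\ell I$ in its Step 3. That inference is valid for all sufficiently small $\ell$, as shown below. It can fail for large $\ell$: the score $s_\theta=(\cos\theta,\sin\theta)$ has constant Fisher information and periodic $\mathcal D$.
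- Assumption 2 follows from the source's Lipschitz–Hölder condition on $b_\theta$, which I read as the drift of the sampler with score $s_\theta$. The pretraining conditions are not needed.

**Differentiability.** Fix $\vartheta\in\mathbb B$. Under $P_\vartheta$, the trajectory grows at most linearly in the Gaussian vector $\gamma=(x_T,\xi)$. So (1) gives $\log b\le C_{\lambda,T}\|\theta-\vartheta\|(1+\|\gamma\|^2)$. For $\theta\in\mathbb B$ near $\vartheta$, the function $bA$ and its first two derivatives are therefore bounded by a multiple of the integrable function $e^{\|\gamma\|^2/4}$. Hence $J=\mathbb E_\vartheta[bA]$ is $C^2$ on $\mathbb B$, and

$$\mathbb E_\vartheta\, g(\vartheta)=\nabla J(\vartheta). \tag{3}$$

The same argument applies to $\mathcal D$. At $\theta_{\rm pre}$, its value and gradient vanish, and its Hessian is $\mathbb E[(\nabla v)^\top\nabla v]=F(\theta_{\rm pre})$. Thus the Fisher condition gives item 2 for small $\ell$.

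**Constants.** The symbol $\lesssim$ hides constants that depend only on:

- $c,R,\delta,G,U,n,d$ and the constants in the assumptions;
- upper bounds for $\lambda$ and $\mu$;
- $L_J:=\max_{\mathbb B}\|\nabla^2J\|$, which the source's Step 2 also absorbs, and which may itself vary with $\lambda$.

There is no other dependence on $N,h,T,\lambda$ or $\mu$.

Since $J\le R$ and $J(\theta_{\rm pre})\ge-R$, Taylor's formula in the gradient direction gives $\ell\|\nabla J(\theta_{\rm pre})\|\le2R+L_J\ell^2/2$. Consequently, on $\mathbb B$,

$$\|\nabla J\|\lesssim1,\qquad 0\le\mu\mathcal D\le R-J\lesssim1. \tag{4}$$

## Main Result: Convergence of PPO Fine-Tuning

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $h\in(0,1)$, and $\mu\ge\frac{16}{F_\ell\ell^2}(R-J(\theta_{\rm pre}))$. With the source's $\rho=1-\frac\beta2+\frac{(1+\lambda)L_{xx}\beta}2$, set*

$$f:=\frac{(1+\lambda)^2\sqrt{1+\rho^{2T}}}{\lambda^{3/2}},\qquad \eta:=\frac1{\sqrt N}\min\Big\{1,\ \frac{\mu F_\ell\ell^2h}{\sqrt{2C_1}\,f},\ \frac{\sqrt h\,\ell}{\sqrt{C_3}\,f}\Big\},$$

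*where $C_1$ is a sufficiently large constant and $C_3$ is any positive constant. Then, with probability at least $1-h$, all iterates lie in $\mathbb B$ and*

$$\frac1N\sum_{m=0}^{N-1}\|\nabla J(\theta_m)\|^2\le\mathcal O(1)\,\frac{f}{h\sqrt N}.$$

Here $\mathcal O(1)$ is a constant as above, depending also on $C_1$ and $C_3$. Since $f\ge1$, the theorem implies the source's bound $\mathcal O(1)\frac f{h\mu\sqrt N}+\mathcal O(1)\frac{f^2}{h\sqrt N}$. The only other property of $f$ that we use is $\kappa^3\lesssim f$.

## Theoretical Challenges

**Challenge 1: The inner iterates depend on the batch.**

- **Technique:** bound each trajectory for all $\theta\in\mathbb B$ at once.

We use two classical inequalities.

- **Burkholder (1973).** Real martingale differences $d_t$ satisfy $\|\sum_td_t\|_{L^p}^2\le C_p\sum_t\|d_t\|_{L^p}^2$ for $p\ge2$.
- **Morrey (Evans 2010, §5.6).** For $p\ge2d$ and $\phi\in C^1(\mathbb B)$, both $\sup|\phi|$ and the $\frac12$-Hölder seminorm of $\phi$ are at most $C_{d,p,\ell}\big(\int_{\mathbb B}(|\phi|^p+\|\nabla\phi\|^p)\big)^{1/p}$.

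**Proposition 1 (Trajectory envelope).** *Let $\vartheta\in\mathbb B$ and $\omega\sim P_\vartheta$. There is a random variable $W\ge1$, with $\mathbb EW^p\lesssim_p1$ for every $p$, such that for all $\theta\in\mathbb B$,*

$$\|v_\theta\|,\ \|\nabla v_\theta\|,\ \|\nabla^2v_\theta\|,\ \|\nabla M(\theta)\|\le\kappa W,\qquad\|\nabla M(\theta)-\nabla M(\vartheta)\|\le\kappa W\|\theta-\vartheta\|^{1/2}.$$

*Proof.* We have $\|s_\vartheta(x,t)\|\lesssim1+\|x\|$ and $\beta T=c$. The discrete Grönwall inequality gives

$$X:=\max_t\|x_t\|\lesssim1+\|x_T\|+\max_t\Big\|\sqrt\beta\sum_{j\ge t}\xi_j\Big\|.$$

The random walk on the right ends with law $\mathcal N(0,cI)$. By Doob's maximal inequality, $\mathbb Ee^{aX}\lesssim_a1$ for every $a>0$.

Take $a=\max\{1,C_\ell\}$. Along the trajectory, the first two $\theta$-derivatives of $s_\theta$ are $\lesssim e^{aX}$. So $v_\theta$ and its first two derivatives are $\lesssim\kappa e^{aX}$.

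For fixed $\theta$, each first or second partial derivative of $M$ is a martingale sum $-\kappa\sqrt\beta\sum_t\langle\xi_t,\partial s_\theta(x_t,t)\rangle$, taken in decreasing $t$. Its $L^p$ norm is $\lesssim_p\kappa$ by Burkholder's inequality. Apply Morrey's inequality to each $\partial_iM$, take $p$-th powers, and use Fubini's theorem. This shows that the supremum and the $\frac12$-Hölder seminorm of $\kappa^{-1}\nabla M$ have bounded moments of every order. Let $W$ be their sum plus a large constant multiple of $e^{aX}$. ∎

**Challenge 2: Clipping and reuse bias the updates.**

- **Technique:** compare $g(\theta)$ with the unbiased gradient $g(\vartheta)$ on the same trajectory.

For the analysis, replace $g(\theta)$ by $g(\vartheta)$ whenever $\theta\notin\mathbb B$. A modified run that stays in $\mathbb B$ is identical to the original run. It therefore suffices to prove Theorem 1 for the modified algorithm.

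Let $\mathbb E_k$ denote expectation given the history before batch $k$ is drawn. Put

$$\Delta_k:=\vartheta_{k+1}-\vartheta_k,\qquad S_k:=\max_{0\le u\le U}\|\theta_{kU+u}-\vartheta_k\|,\qquad\varepsilon:=\eta\kappa^6.$$

**Proposition 2 (One round is one gradient step).** *If $\vartheta_k\in\mathbb B$, then*

$$\mathbb E_kS_k^2\lesssim\eta\varepsilon,\qquad\|\mathbb E_k\Delta_k-\eta U\nabla J(\vartheta_k)\|\lesssim\eta(\varepsilon+\sqrt\varepsilon).$$

*Proof.* Write $\vartheta=\vartheta_k$. Let $W$ be the largest of the $G$ envelopes, and write $P\preceq Q$ if $P\le CW^CQ$ for a constant $C$.

Put $Y:=1+\sqrt\mu\max_i\|v_\vartheta(\omega_i)\|$. Then $Y\preceq\kappa$, and $\mathbb E_kY^2\lesssim1$ by (4). Since $Y^2\preceq\kappa^{1/4}Y^{7/4}$, Hölder's inequality gives

$$\mathbb E_k[W^pY^2]\lesssim_p\kappa^{1/4}. \tag{5}$$

Fix a trajectory in the batch and any $\theta\in\mathbb B$, and let $z:=\|\theta-\vartheta\|$. Both $\|y\|$ and $|M(\theta)-M(\vartheta)|$ are $\preceq\kappa z$. The weights lie in $[0,2]$ and, by (1), satisfy

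$$|w-1|+|w'-1|\lesssim\min\{1,|\log b|\}\le|M(\theta)-M(\vartheta)|+\|y\|\preceq\kappa z. \tag{6}$$

Proposition 1 also gives $\|\nabla A\|+\|\nabla^2A\|\preceq\kappa^2$ on $\mathbb B$, and

$$|A(\vartheta)|\lesssim Y^2\preceq\kappa Y,\qquad\|Z(\vartheta)\|\preceq\kappa,\qquad\|Z(\theta)-Z(\vartheta)\|\preceq\kappa\sqrt z+\kappa^2z.$$

If $w\ne0$, then $b\ge1-\delta$, and (1) forces $\|y\|^2\preceq\kappa$. In that case

$$\|Z(\theta)\|\preceq\kappa^{3/2},\qquad|A(\theta)|\preceq\kappa Y,\qquad|A(\theta)-A(\vartheta)|\lesssim\|y\|(Y+\|y\|)\preceq\kappa^{3/2}Yz.$$

Insert these bounds into (2) and into the identity

$$\begin{aligned}g(\theta)-g(\vartheta)={}&w[A(\theta)-A(\vartheta)]Z(\theta)+wA(\vartheta)[Z(\theta)-Z(\vartheta)]+(w-1)A(\vartheta)Z(\vartheta)\\&+w'[\nabla A(\theta)-\nabla A(\vartheta)]+(w'-1)\nabla A(\vartheta).\end{aligned}$$

The result is

$$\|g(\theta)\|\preceq\kappa^{5/2}Y,\qquad\|g(\theta)-g(\vartheta)\|\preceq\kappa^3Yz+\kappa Y^2\sqrt z. \tag{7}$$

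By our modification, (7) also holds outside $\mathbb B$. It holds for all $\theta$ simultaneously, so it applies to the inner iterates.

The first bound in (7) gives $S_k\preceq\eta\kappa^{5/2}Y\preceq\eta\kappa^{7/2}$. Thus $S_k^2\preceq\eta^2\kappa^5Y^2$, and (5) proves the first claim.

At each inner iterate we have $z\le S_k$, so the second bound in (7) gives

$$\|g(\theta_m)-g(\vartheta)\|\preceq Y^2\big(\eta\kappa^{11/2}+\sqrt\eta\,\kappa^{11/4}\big).$$

By (5), this error has mean $\lesssim\varepsilon+\sqrt\varepsilon$. The mini-batch indices are independent of the batch, so each mini-batch average of $g(\vartheta)$ has mean $\nabla J(\vartheta)$ by (3). Summing over the $U$ updates proves the second claim. ∎

## Proof of Theorem 1

Put $H:=\mu F_\ell\ell^2/8$. The condition on $\mu$ says that $R-J(\theta_{\rm pre})\le H/2$.

### Step 1: A Single Error Variable

If $\vartheta_k\in\mathbb B$, then Proposition 2 yields

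$$\langle\nabla J(\vartheta_k),\mathbb E_k\Delta_k\rangle\ge\tfrac{\eta U}2\|\nabla J(\vartheta_k)\|^2-C'\eta\varepsilon \tag{8}$$

for a constant $C'$. Here we used (4) for the term $\varepsilon$ and Young's inequality for the term $\sqrt\varepsilon$.

Let $\zeta_k:=\langle\nabla J(\vartheta_k),\Delta_k-\mathbb E_k\Delta_k\rangle$ if $\vartheta_k\in\mathbb B$, and $\zeta_k:=0$ otherwise. These are martingale differences, and $\mathbb E\zeta_k^2\lesssim\eta\varepsilon$ by (4) and Proposition 2. Define

$$\Xi:=\max_{j\le K}\Big|\sum_{k<j}\zeta_k\Big|+\Big(\frac{L_J}2+\mu F_\ell\Big)\sum_{k<K}\mathbf 1_{\{\vartheta_k\in\mathbb B\}}S_k^2+C'N\eta\varepsilon.$$

Doob's $L^2$ inequality and Proposition 2 give $\mathbb E\,\Xi\lesssim\sqrt{N\eta\varepsilon}+N\eta\varepsilon$. By the choice of stepsize,

$$\sqrt{N\eta\varepsilon}=\eta\sqrt N\kappa^3\lesssim Hh/\sqrt{C_1}.$$

Since $H\lesssim1$, a large enough $C_1$ makes $\mathbb E\,\Xi\le Hh/2$. By Markov's inequality, $\Xi<H/2$ with probability at least $1-h$. The rest of the proof is deterministic on this event.

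### Step 2: Localization and Convergence in Gradient Norm

We show by induction on $j\le K$ that $\theta_0,\dots,\theta_{jU}\in\mathbb B$ and

$$R-J(\vartheta_j)+\frac{\eta U}2\sum_{k<j}\|\nabla J(\vartheta_k)\|^2<H. \tag{9}$$

This holds for $j=0$. Suppose it holds for some $j<K$.

- Since $\mu\mathcal D(\vartheta_j)\le R-J(\vartheta_j)<H$, item 2 of Assumption 1 gives $\|\vartheta_j-\theta_{\rm pre}\|<\ell/\sqrt2$.
- Since $\mu F_\ell S_j^2\le\Xi<H/2$, we have $S_j<\ell/4$.

As $1/\sqrt2+1/4<1$, round $j$ stays in $\mathbb B$. For each $k\le j$, Taylor's formula and (8) now give

$$J(\vartheta_{k+1})-J(\vartheta_k)\ge\tfrac{\eta U}2\|\nabla J(\vartheta_k)\|^2+\zeta_k-\tfrac{L_J}2S_k^2-C'\eta\varepsilon.$$

Summing over $k\le j$ bounds the left side of (9), at $j+1$, by $H/2+\Xi<H$. This completes the induction.

Finally, $\|\nabla J(\theta_{kU+u})\|\le\|\nabla J(\vartheta_k)\|+L_JS_k$, and $\Xi<H/2$ gives $\sum_kS_k^2<\ell^2/16$. Using (9) at $j=K$ and $J\le R$, we obtain

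$$\frac1N\sum_{m=0}^{N-1}\|\nabla J(\theta_m)\|^2\le\frac{4H}{\eta N}+\frac{UL_J^2\ell^2}{8N}\le\mathcal O(1)\,\frac f{h\sqrt N}.$$

The last step substitutes the definition of $\eta$ and uses $f\ge1>h$. ∎

## Beyond the Main Theorem: The Second-Derivative Condition

The proof of Theorem 1 is complete. This section explains the role of item 3 of Assumption 1.

### Without It, the Printed Theorem Fails

Take $T=\lambda=U=G=B=d=1$, $n=2$ and $\theta_{\rm pre}=0$. Define

$$a(x)=e^{-2\|x\|^2},\qquad q_\theta=\sqrt{\theta^2+a^2}-a,\qquad s_\theta(x)=\big(\tfrac1c-\tfrac12\big)x-\tfrac1{\sqrt c}\big(\theta,q_\theta(x)\big).$$

Then $v_\theta=(\theta,q_\theta(x_1))$ and $x_0=\sqrt c\,(v_\theta+\xi)$. Let $r=-\operatorname{sign}x_0^{(2)}$.

The score is smooth, has bounded $\theta$-derivative, and is Lipschitz in $x$ uniformly in $\theta$. Also $F(\theta)\ge1$ and $\mathcal D(\theta)\ge\theta^2/2$. With standard Gaussian data and any admissible $\mu$, all the source's hypotheses hold.

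**The gradient is not Lipschitz.** With $\Phi$ the normal distribution function,

$$J(\theta)=\mathbb E\big[1-2\Phi(q_\theta)-\tfrac\mu2(\theta^2+q_\theta^2)\big].$$

Every term is nonincreasing in $|\theta|$. For $0<|\theta|\le1$, the event $\{a(x_1)\le|\theta|\}$ has probability $|\theta|^{1/4}$. On it, $0\le q_\theta\le1$ and $|\partial_\theta q_\theta|\ge1/\sqrt2$. Together with $|J'(\theta)|\ge\mu|\theta|$, this gives $|J'(\theta)|\ge c'\min\{1,|\theta|^{1/4}\}$ for some $c'>0$.

**The iterates cannot stay near zero.** Suppose $|\theta_m|<\eta$ and $N$ is large, so that $|A(\theta_m)|\ge1/2$. Condition on the past, on $x_1$ and on $\xi^{(2)}$. Then $\theta_{m+1}$ is Gaussian with standard deviation at least $\eta/2$.

Hence each pair $(\theta_{2j},\theta_{2j+1})$ contains a point of modulus at least $\eta$ with conditional probability at least $2\Phi(-2)$. By Azuma's inequality, a fixed positive fraction of the iterates have modulus at least $\eta$, with probability tending to one.

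The average of $|J'(\theta_m)|^2$ is then at least a constant times $\sqrt\eta\asymp N^{-1/4}$. This contradicts the rate $N^{-1/2}$ for every fixed $h<1/2$.

### Under the Premises of the Source's Proof, It Is Not Needed

The source's proof takes $J$ to be $C^2$ on $\mathbb B$. It also treats every unclipped mini-batch gradient as conditionally unbiased, as is the case when each mini-batch is drawn afresh from $P_\vartheta$. With $J\in C^2(\mathbb B)$ and fresh mini-batches, Theorem 1 holds without item 3.

Only Proposition 2 needs a new proof. We may now condition on the current $\theta\in\mathbb B$. So the first-derivative moment bounds in the proof of Proposition 1 suffice, and they still give (3) and (5).

Put $\psi:=A(\theta)Z(\theta)+\nabla A(\theta)$. With $\theta$ itself as the behavior parameter, $\|\psi\|\preceq\kappa^2Y$. Therefore $\mathbb E_\theta\psi=\nabla J(\theta)$ and $\mathbb E_\theta\|\psi\|^2\lesssim\kappa^5$.

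Inside the window, $g=b\psi$ with $b\le2$. Outside it, $g=w'\nabla A$. Hence $\mathbb E_\vartheta\|g(\theta)\|^2\lesssim\kappa^5$, and so $\mathbb E_kS_k^2\lesssim\eta^2\kappa^5\le\eta\varepsilon$.

By the middle inequality in (6), the ratio leaves the window with probability $\lesssim\kappa^2z^2$ under $P_\vartheta$. By symmetry, the same holds under $P_\theta$. Cauchy–Schwarz then gives

$$\|\mathbb E_\vartheta g(\theta)-\nabla J(\vartheta)\|\lesssim\kappa^{7/2}z+L_Jz.$$

Since $z\le S_k$ and $\mathbb E_kS_k\lesssim\eta\kappa^{5/2}$, the bias of each update direction is $\lesssim\varepsilon$. Proposition 2 follows, and Steps 1 and 2 are unchanged.

## Conclusion

- A PPO round is one policy-gradient step plus a small pathwise error. This fact and the KL barrier give the convergence theorem on a single event.
- **Insights:**
  - Unbiasedness is needed only at the start of a round, so reusing a fixed-size batch creates no error floor.
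  - Exit steps need no separate analysis, because the error variable already bounds every displacement.
- **Future work:**
  - Track the dependence of $L_J$ on $\lambda$, which neither proof does.
  - Remove the dependence on the parameter dimension that comes from Morrey's inequality.
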